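# The Computational Price of Removing the Linearity Condition in Dimension Reduction

Claude

*Autonomous unpublished manuscript*

Semiparametric methods free dimension reduction from the linearity condition, but they replace an eigenvalue problem by nonlinear equations. We determine how much of this gain can be realized in polynomial time when the number p of covariates is large. Suppose that the link is bounded and smooth, that inverse regression covers all the indices, that the standardized covariates have q ≥ 2 bounded moments in every direction, and that linearity fails by at most a fixed amount η. We measure a reduction by the explained variance that it loses. Exhaustive search makes this loss arbitrarily small with O(p) observations. Sliced inverse regression followed by one linearized correction attains a loss of order η^{min(q,4)}, with O(p) observations and in linear time. Under the randomized exponential time hypothesis, we prove that for models with three indices no polynomial-time method improves on this order in the worst case. This holds even if the link is known and any fixed number of extra directions is allowed, and the bound η⁴ persists for sub-exponential covariates.

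KEY WORDS: Computational lower bound; Exponential time hypothesis; Multiple roots; Semiparametric methods; Sliced inverse regression.

## 1. INTRODUCTION

Sufficient dimension reduction looks for a few linear combinations $\beta^{\mathrm T}x$ of a $p$-dimensional covariate vector that carry all its information about a response $Y$ (Cook 1998). Sliced inverse regression (SIR; Li 1991) finds them by one eigen-decomposition, provided that $E(x\mid\beta^{\mathrm T}x)$ is linear. Li and Dong (2009) relaxed this condition. Ma and Zhu (2012)) removed it, by embedding inverse regression in a class of doubly robust estimating equations, and Ma and Zhu (2013) found the efficient member of the class. For fixed $p$, the only cost appears to be some low-dimensional smoothing.

Ma and Zhu (2012) left three related matters open. Their Remark 2 notes that there is no established way to choose among the roots of the equations. Their Remark 5 suggests that the real motive for the linearity condition is computational. Their closing discussion observes that linearity often holds approximately (Hall and Li 1993), and that small departures can still affect the estimates. Together these raise one question. When $p$ is large and linearity fails by a given amount, how much of the resulting error can a feasible method remove?

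Existing work on computation does not answer it. For normal covariates and a fixed single-index model, Damian et al. (2024) gave evidence that efficient algorithms need $p^{k/2}$ observations, where $k$ depends on the link, and showed that this many suffice when $k\ge2$. Latourelle-Vigeant and Misiakiewicz (2026) treated multi-index models with spherical covariates. Linearity holds in both settings, and the gaps are polynomial. Superpolynomial hardness is known for links whose frequency grows with $p$ (Song, Zadik, and Bruna 2021) and for exact fitting of worst-case datasets (Blum and Rivest 1992). On the positive side, there are efficient predictors for monotone links (Kalai and Sastry 2009) and for several classes of models with log-concave covariates (Diakonikolas, Kane, and Ma 2026). Li (1997) studied the statistical effect of nonlinear relations among covariates.

We answer the question by matching upper and lower bounds. Let $\eta$ be the root mean square departure from linearity and $q$ the number of bounded moments of the covariates. Under conditions (C1)–(C4) below, our results are as follows.

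1. Without limits on computation, $\eta$ is irrelevant. The loss can be made arbitrarily small with $O(p)$ observations.
2. SIR has loss $O(\eta^2)$. One convex correction improves this guarantee to $O(\eta^{\min(q,4)})$, again with $O(p)$ observations for fixed $\eta$.
3. Under the randomized exponential time hypothesis, the order $\eta^{\min(q,4)}$ is optimal among polynomial-time methods when there are three indices. This is the main result.
4. Under the same hypothesis, if coverage and smoothness are dropped, no polynomial-time method can guarantee to retain any fixed fraction of the signal, even under exact linearity.

The lower bounds hide a rank-one matrix in a known space of quadratic covariates. The hardness of finding such a matrix is due to Harrow and Montanaro (2013), building on Aaronson et al. (2009); see also Barak, Kothari, and Steurer (2017). Barak et al. (2012) used it to show that maximizing fourth moments is hard. Our contribution is to embed this problem in an exactly specified and nearly linear regression whose data can be simulated without knowing its solution.

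Section 2 sets up the problem and Section 3 gives the corrected estimator. Section 4 states the lower bounds, and Section 5 constructs the regressions behind them. Section 6 discusses their scope. Technical derivations are in the Appendix.

## 2. DIMENSION REDUCTION UNDER APPROXIMATE LINEARITY

We observe $n$ independent copies of $(x,Y)$. The response is independent of $x$ given $\beta^{\mathrm T}x$, where $\beta$ is $p\times d$ and $\beta^{\mathrm T}\beta=I_d$. Let $Z=g(Y)\in\mathbb R^r$, where $r\ge d$ and $g$ is a fixed function with $|g|\le1$. For SIR, $g$ is a vector of slice indicators. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

For any matrix $B$ with $p$ rows, define the loss

$$
L(B)=E\,|E(Z\mid x)-E(Z\mid B^{\mathrm T}x)|^2=\inf_f E\,|E(Z\mid x)-f(B^{\mathrm T}x)|^2, \tag{1}
$$

where $f$ ranges over all measurable functions. This is the explained variance lost by replacing $x$ with $B^{\mathrm T}x$. It vanishes at every sufficient reduction, so it can be studied without an identifiability condition.

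Fix $K\ge1$. Let $\mathcal F$ consist of the maps $f:\mathbb R^d\to\mathbb R^r$ with $|f|\le1$, $\|f'\|\le K$, and $f'$ Lipschitz with constant $K$. For $q\in[2,\infty]$ and $\eta\in(0,1]$, let $\mathcal P_q(\eta)$ be the class of laws satisfying the model and the following conditions.

**(C1)** $E(x)=0$ and $\operatorname{cov}(x)=I_p$. For every unit vector $u$, $E|u^{\mathrm T}x|^q\le K^q$. The value $q=\infty$ stands for the sub-exponential condition $E\exp(|u^{\mathrm T}x|/K)\le2$.

**(C2)** $E(Z\mid x)=\ell(\beta^{\mathrm T}x)$ for some unknown $\ell\in\mathcal F$.

**(C3)** The $d$th singular value of $E(\beta^{\mathrm T}xZ^{\mathrm T})$ is at least $1/K$.

**(C4)** $E\,|E(x\mid\beta^{\mathrm T}x)-\beta\beta^{\mathrm T}x|^2\le\eta^2$.

Condition (C3) is the usual coverage condition, under which SIR would succeed if linearity held. Put $\bar q=\min(q,4)$. Positive constants $c$ and $C$ depend only on $(d,r,K,q)$, and subscripts show any further dependence. No constant depends on $p$ or $n$.

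We begin with a benchmark, which follows from standard empirical process bounds.

**Theorem 1.** *For every $\epsilon>0$ there is a least squares estimator $\widehat B\in\mathbb R^{p\times d}$ such that $EL(\widehat B)\le\epsilon$ whenever (C1) and (C2) hold and $n\ge C_\epsilon p$.*

Thus any loss that persists as $n/p\to\infty$ is a cost of computation.

## 3. CORRECTING SLICED INVERSE REGRESSION

By the Arzelà–Ascoli theorem, there is a finite set $\mathcal N_\eta\subset\mathcal F$ that approximates every member of $\mathcal F$ to within $\eta^2$ on the ball $|u|\le\eta^{-2}$. It does not depend on $p$. We count an evaluation of one of its members, or of its derivative, as one operation. Let $H(w)=|w|^2$ for $|w|\le3$ and $H(w)=6|w|-9$ otherwise.

Divide the sample into three equal parts.

1. Let $\widehat M$ be the average of $xZ^{\mathrm T}$ over the first part. Let $B_0$ contain its $d$ leading left singular vectors. This is a version of SIR.
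2. For each $f\in\mathcal N_\eta$, form the linearization
$$T_{f,\Delta}(x)=f(B_0^{\mathrm T}x)+f'(B_0^{\mathrm T}x)\Delta^{\mathrm T}x.$$
The function $\Delta\mapsto EH\{Z-T_{f,\Delta}(x)\}$ is convex. Minimize it over $\|\Delta\|_F\le6K\eta$ by one pass of projected stochastic gradient descent through the second part. Call the averaged iterate $\Delta_f$.
3. On the third part, choose the $f$ for which $f\{(B_0+\Delta_f)^{\mathrm T}x\}$ has the smallest squared prediction error. Return $\widehat B=B_0+\Delta_f$.

**Theorem 2.** *Uniformly over $\mathcal P_q(\eta)$,*

$$EL(B_0)\le C(\eta^2+p/n),\qquad\text{and}\qquad EL(\widehat B)\le C\eta^{\bar q}\quad\text{if } n\ge C_\eta p .$$

*The procedure uses at most $C_\eta np$ operations.*

*Remark 1.* For a known link, Step 2 is a single robustified Gauss–Newton step from SIR. One might expect further steps, higher-order expansions or convex relaxations to keep reducing the loss. The next section shows that in general they cannot.

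## 4. LIMITS OF POLYNOMIAL-TIME METHODS

The randomized exponential time hypothesis (ETH) states that no randomized algorithm decides the satisfiability of 3-CNF formulas with $n_0$ clauses in time $2^{o(n_0)}$ (see Impagliazzo, Paturi, and Zane 2001).

Call an estimator *fast* if it is a randomized algorithm with running time at most $\exp\{(\log p)^{6/5}\}$ for large $p$. It may request as many observations, and read as many of their digits, as this time allows. Every polynomial-time estimator that uses polynomially many observations is fast. The laws constructed below can be simulated to any number of digits with polynomial overhead, and we do not track rounding.

**Theorem 3.** *Assume the randomized ETH. Let $d=r=3$, let $Y\in[-1,1]$, and let $g(y)=(y,y^2,y^3)^{\mathrm T}/\sqrt3$. For each $q\in[2,\infty]$ there are $K_0$ and $c>0$ with the following property. For every fixed $K\ge K_0$, $\eta\in(0,1]$ and integer $D\ge1$, every fast estimator $\widehat B\in\mathbb R^{p\times D}$ satisfies*

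$$\limsup_{p\to\infty}\ \sup_{\mathcal P_q(\eta)}EL(\widehat B)\ \ge\ c\,\eta^{\bar q}/D .$$

*The bound still holds if $\ell$ is known and the supremum is restricted to laws whose central subspace exists and is spanned by $\beta$.*

For $D=d=3$ and fixed $\eta$, Theorems 1–3 determine the order of the best worst-case loss as $p$ and $n/p$ grow.

| Covariates | Unlimited computation | Polynomial time, under ETH |
|---|---|---|
| Two moments | $0$ | $\eta^2$, attained by SIR |
| $q$ moments, $2<q<4$ | $0$ | $\eta^q$ |
| $q\ge4$ moments, or sub-exponential | $0$ | $\eta^4$ |

*Remark 2.* Theorem 3 applies to every fast method of solving the equations of Ma and Zhu (2012), whatever estimating functions, smoothers, starting values or root selection rule it uses. It does not conflict with their asymptotic theory, in which $p$ is fixed.

Without (C2) and (C3), the failure can be complete.

**Theorem 4.** *Assume the randomized ETH, and let $K$ exceed a universal constant. Consider the laws with $d=2$ that satisfy (C1) with $q=\infty$, satisfy (C4) with $\eta=0$, and have*

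$$Y=\operatorname{sign}\{U_2(U_1^2-1)\},\qquad U=\beta^{\mathrm T}x .$$

*For fixed $D$ and $\delta>0$, no fast estimator $\widehat B\in\mathbb R^{p\times D}$ achieves $E[\operatorname{var}\{E(Y\mid\widehat B^{\mathrm T}x)\}]\ge\delta$ for all these laws and all large $p$. Here the variance refers to a new observation, with $\widehat B$ held fixed.*

## 5. CONSTRUCTION OF THE HARD REGRESSIONS

### 5.1 Hidden Rank-One Matrices

Call a symmetric matrix $V$ *$\epsilon$-flat* if $\|V\|\le\epsilon\|V\|_F$. Our first lemma is a real symmetric version of a result of Harrow and Montanaro (2013). We derive the form that we need in Appendix A.3.

**Lemma 1.** *Fix $\epsilon>0$. Given a 3-CNF formula with a sufficiently large number $n_0$ of clauses, one can construct in time $m^{O(1)}$ a linear space $W$ of real symmetric $m\times m$ matrices, where $m\ge n_0$ and $\log m\le n_0^{4/5}(\log n_0)^{O(1)}$, such that:*

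*(a) if the formula is satisfiable, then $vv^{\mathrm T}\in W$ for some unit vector $v$;*

*(b) otherwise, every member of $W$ is $\epsilon$-flat.*

Let $\gamma\sim N(0,I_m)$. Let $\Gamma$ be the Frobenius projection of $(\gamma\gamma^{\mathrm T}-I_m)/\sqrt2$ onto $W$, written in an orthonormal basis of $W$. The vector $(\gamma,\Gamma)$ has mean zero and identity covariance. Its unit linear forms are uniformly sub-exponential, being standardized quadratic polynomials in $\gamma$.

In case (a), put $t=v^{\mathrm T}\gamma$. Then

$$\sqrt2\,\langle vv^{\mathrm T},\Gamma\rangle=t^2-1,\qquad E(\gamma\mid t)=tv,\qquad E(\Gamma\mid t)=(t^2-1)vv^{\mathrm T}/\sqrt2. \tag{2}$$

Thus one two-dimensional projection of $(\gamma,\Gamma)$ lies on a parabola. Projections that use only flat matrices are nearly normal.

**Lemma 2.** *For every $k$ and $\delta>0$ there is $\epsilon>0$ with the following property. Let $e_1,\dots,e_i$ be orthonormal in $\mathbb R^m$, and let $V_1,\dots,V_j\in W$ be orthonormal and $\epsilon$-flat, with $i+j\le k$. Then the vector of all $e_l^{\mathrm T}\gamma$ and $\langle V_l,\Gamma\rangle$ is within $\delta$ of $N(0,I_{i+j})$ in total variation.*

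*Proof.* We use the theorem of Peccati and Tudor (2005) in the form proved by Nourdin and Poly (2013). A sequence of vectors of multiple Wiener–Itô integrals of fixed orders, with identity covariance, converges to the standard normal law in total variation if the fourth cumulant of each coordinate tends to zero. Here the orders are one and two, and the fourth cumulants are $0$ and $12\operatorname{tr}(V_l^4)\le12\epsilon^2$. Hence there is no sequence of counterexamples with $\epsilon\to0$. ∎

### 5.2 The Regression

Fix a smooth, odd, nondecreasing function $\phi$ with $\phi(y)=y$ on $[-1/2,1/2]$ and $\phi(y)=1$ for $y\ge1$. We use the link

$$\psi(u)=\phi\!\left(\frac{u_3}{1+u_1^2+u_2^2}\right),$$

a bounded three-index relative of the ratio model of Li (1991). The hidden parabola will move the index inside a level set of $\psi$. This is why the response can be generated without knowing $v$.

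Let $\omega\in(0,1]$ be rational and put $\lambda=1+D^{-1/2}$. Take the following variables, independent of each other and of $\gamma$:

- $\theta$ is a uniform angle and $\zeta$ is a uniform sign;
- $w$ is uniform on $[-1/2,1/2]$;
- $\varrho$ has density $h(y)=30(y-1)^2(2-y)^2$ on $[1,2]$;
- $t'$ is standard normal.

Let $b_2,b_3$ be the monic orthogonal polynomials of degrees two and three for the law of $w$. For $a\in\mathbb R^3$ write

$$\xi(a,t)=\big(a_1t,\ a_2t,\ a_3(t^2-1)\big)^{\mathrm T}.$$

Define four types of triple $(z,a,Y)$.

| Type | $z$ | $a$ | $Y$ |
|---|---|---|---|
| Arc$(\sigma)$ | $(\sqrt\varrho\cos\theta,\ \sqrt\varrho\sin\theta,\ w(1+\varrho+\sigma^2))$ | $(-\sigma\sin\theta,\ \sigma\cos\theta,\ w\sigma^2)$ | $w$ |
| Copy$(\sigma)$ | $z'+\xi(a',t')$, with $(z',a')$ as in Arc$(\sigma)$ | $0$ | $w$ |
| Plateau | $(0,\ 0,\ \zeta(\varrho+\omega))$ | $(0,\ 0,\ \zeta\omega)$ | $\zeta$ |
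| Anchor | $(b_2(w),\ b_3(w),\ w\{1+b_2(w)^2+b_3(w)^2\})$ | $0$ | $w$ |

The arcs create the loss, and the copies conceal the large arcs from (C4). The plateau keeps the standardized quadratic covariates within (C1). The anchor provides (C3).

Draw $(z,a,Y)$ from a mixture of eight labeled components. If $q<4$, let $\pi$ be a rational number in $[\omega^q/4,\omega^q/2]$. Otherwise let $\pi=0$. Give probability $\pi/2$ to each of Arc$(1)$ and Arc$(\lambda)$. Give probability $(1-\pi)/6\ge1/12$ to each of Arc$(\omega)$, Arc$(\lambda\omega)$, Copy$(1)$, Copy$(\lambda)$, Plateau and Anchor.

With $\Sigma=\operatorname{cov}(z)$ and $\nu_j^2=E(a_j^2)$, set

$$x=\big(\Sigma^{-1/2}z,\ \ a_1\gamma/\nu_1,\ \ a_2\gamma/\nu_2,\ \ a_3\Gamma/\nu_3\big). \tag{3}$$

Then $p=3+2m+\dim W$. Write $P_W$ for the law of $(x,Y)$. It can be simulated from $W$ alone.

Suppose that $vv^{\mathrm T}\in W$. By (2), the vector $U=z+\xi(a,t)$ equals $\beta_0^{\mathrm T}x$ for a matrix $\beta_0$. On an arc,

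$$U_1^2+U_2^2=\varrho+\sigma^2t^2,\qquad U_3=w(1+\varrho+\sigma^2t^2).$$

The same identities hold on a copy, with $t'$ in place of $t$. On the plateau, $U=(0,0,\zeta(\varrho+\omega t^2))$, and on the anchor $U=z$. In every case $Y=\psi(U)$ exactly.

To ensure that the central subspace exists, define $P_W^*=(1-2^{-p})P_W+2^{-p}G$. Under $G$, $x$ is standard normal and $Y=\psi(\beta_0^{\mathrm T}x)$.

**Lemma 3.** *There are $K_0$ and $C_0\ge1$, depending only on $q$, with the following property. If $vv^{\mathrm T}\in W$ and $p$ is large, then $P_W^*$ satisfies (C1)–(C4) with $K=K_0$ and $\eta=C_0\omega$. Its central subspace is spanned by $\beta_0$, and its link $\ell$ does not depend on $W$ or $v$.*

For $B\in\mathbb R^{p\times D}$, let $F_B\subset W$ be the span of the $D$ coefficient matrices that $B$ assigns to the last block of (3).

**Lemma 4.** *There are $\epsilon_D>0$ and a universal $c_0>0$ such that, for every $W$, the following holds. If $F_B$ has an orthonormal basis of $\epsilon_D$-flat matrices, then $L(B)\ge c_0\omega^{\bar q}/D$ under $P_W$. The case $F_B=\{0\}$ is included.*

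### 5.3 Proofs of the Lower Bounds

*Proof of Theorem 3.* Choose a rational $\omega\in[\eta/(2C_0),\eta/C_0]$. Suppose that a fast estimator has expected loss at most $c_0\omega^{\bar q}/(8D)$ on all the laws of Lemma 3, for all large $p$.

Given a formula, construct $W$ by Lemma 1 with $\epsilon=\epsilon_D/2$. Run the estimator on simulated data from $P_W$, and compute an orthonormal basis of $F_{\widehat B}$. Declare the formula satisfiable if some basis element is not $\epsilon_D$-flat. By Lemma 1(b), this never happens for an unsatisfiable formula.

Now let the formula be satisfiable. By (1), the loss under $P_W^*$ is at least half the loss under $P_W$. By Lemma 4, the declaration can therefore fail only if the loss under $P_W^*$ is at least $c_0\omega^{\bar q}/(2D)$. With data from $P_W^*$, Markov's inequality bounds the probability of this event by $1/4$. Using data from $P_W$ changes the probability by at most $2^{-p}\exp\{(\log p)^{6/5}\}=o(1)$.

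The logarithm of the total running time is at most $n_0^{24/25}(\log n_0)^{O(1)}=o(n_0)$. This contradicts the ETH. ∎

*Proof of Theorem 4.* Take $x=(\gamma,\zeta\Gamma)$ and $Y=\zeta$. In case (a) of Lemma 1, $U=(t,\zeta(t^2-1)/\sqrt2)$ equals $\beta^{\mathrm T}x$ with $\beta^{\mathrm T}\beta=I_2$, and $Y=\operatorname{sign}\{U_2(U_1^2-1)\}$ almost surely. By (2), $E(x\mid U)=\beta U$. So this law belongs to the stated class.

Take $\epsilon$ from Lemma 2, with $k=2D$ and tolerance $\delta/4$. Suppose that $F_B$ has an $\epsilon$-flat orthonormal basis. Since the normal law is invariant under changes of sign, the laws of $B^{\mathrm T}x$ given $\zeta=1$ and given $\zeta=-1$ are within $\delta/2$ in total variation. Hence

$$\operatorname{var}\{E(Y\mid B^{\mathrm T}x)\}\le E|E(Y\mid B^{\mathrm T}x)|\le\delta/2 .$$

The variance never exceeds one. An estimator with the stated guarantee thus yields a matrix in $W$ that is not $\epsilon$-flat with probability at least $\delta/2$. Repeating it $O(1/\delta)$ times decides satisfiability as before. ∎

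## 6. DISCUSSION

The results give a precise form to the suggestion that the linearity condition is a computational device. In the loss (1), the condition is not needed statistically. In polynomial time, under the ETH and for three indices, its failure leaves a worst-case loss of exact order $\eta^{\min(q,4)}$. With two moments, no correction improves the order attained by SIR. With four or more, one correction squares that order and no fast method goes further.

These are worst-case statements, and they have three limits. First, the hard covariates obey exact nonlinear relations outside an event of tiny probability, and $\mathcal P_q(\eta)$ places no lower bound on the efficient information. We claim no hardness for classes that do. Second, the construction relies on exponential tails and says nothing about lighter ones. Third, Theorem 2 holds for every $d$, but we have proved the matching lower bound only for $d=3$.

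## APPENDIX: TECHNICAL DERIVATIONS

### A.1. Proof of Theorem 1

Fix $s\in(0,1]$, and minimize the empirical mean of $|Z-f(B^{\mathrm T}x)|^2$ over $f\in\mathcal N_s$ and $B^{\mathrm T}B=I_d$. Since $\Pr(|\beta^{\mathrm T}x|>s^{-2})\le ds^4$, some $f_0\in\mathcal N_s$ satisfies

$$E|f_0(\beta^{\mathrm T}x)-\ell(\beta^{\mathrm T}x)|^2\le(1+4d)s^4. \tag{A.1}$$

For fixed $f$, the map $u\mapsto|Z-f(u)|^2$ is bounded and $4K$-Lipschitz. Apply symmetrization and the vector contraction inequality of Maurer (2016). The expected supremum over $B$ of the absolute difference between the empirical and true risks is at most

$$Cn^{-1}E\Big\|\sum_ix_i\varepsilon_i^{\mathrm T}\Big\|_F+Cn^{-1/2}\le C(p/n)^{1/2},$$

where the $\varepsilon_i$ are independent and uniform on $\{-1,1\}^d$. By (1), $EL(\widehat B)\le(1+4d)s^4+C|\mathcal N_s|(p/n)^{1/2}$. Choose $s$ small and then $n/p$ large. ∎

### A.2. Proof of Theorem 2

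*Step 1.* Put $U=\beta^{\mathrm T}x$, $M=E(xZ^{\mathrm T})$ and $M_0=\beta E(UZ^{\mathrm T})$. Then

$$M-M_0=E[\{E(x\mid U)-\beta U\}\ell(U)^{\mathrm T}],$$

so $\|M-M_0\|_F\le\eta$. Also $E\|\widehat M-M\|_F^2\le3p/n$.

Let $Q=I_p-B_0B_0^{\mathrm T}$. As $M_0$ has rank $d$, we have $\|Q\widehat M\|_F\le\|\widehat M-M_0\|_F$. By (C3),

$$\|Q\beta\|_F\le K\|QM_0\|_F\le2K\|\widehat M-M_0\|_F .$$

Using the predictor $\ell(\beta^{\mathrm T}B_0B_0^{\mathrm T}x)$ in (1) gives $L(B_0)\le K^2\|Q\beta\|_F^2$. This proves the first bound.

Now condition on the first subsample, and assume that $\|\widehat M-M\|_F\le\eta$. This fails with probability at most $3p/(n\eta^2)$. The class $\mathcal F$ is invariant under orthogonal changes of variable. We may therefore rotate $\beta$ so that $\Delta_*=\beta-B_0$ satisfies $\|\Delta_*\|_F\le\sqrt2\|Q\beta\|_F\le6K\eta$.

*Step 2.* For $f\in\mathcal F$,

$$|f(u+y)-f(u)-f'(u)y|^2\le4K^2\min(|y|^2,|y|^4)\le4K^2|y|^{\bar q}.$$

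Minkowski's inequality and (C1) give $E|\Delta^{\mathrm T}x|^{\bar q}\le C\|\Delta\|_F^{\bar q}$. Hence, for all $\|\Delta\|_F\le6K\eta$,

$$E|f\{(B_0+\Delta)^{\mathrm T}x\}-T_{f,\Delta}(x)|^2\le C\eta^{\bar q}. \tag{A.2}$$

Write $\mu=E(Z\mid x)$ and $J(y)=E\{H(Z-y)-H(Z-\mu)\mid x\}$. The function $J$ is convex with a 2-Lipschitz gradient, and it equals $|y-\mu|^2$ when $|y-\mu|\le1$. Therefore

$$\min(|y-\mu|^2,1)\le J(y)\le|y-\mu|^2. \tag{A.3}$$

Take $f_0$ from (A.1) with $s=\eta$. By (A.1)–(A.3), $EJ(T_{f_0,\Delta_*})\le C\eta^{\bar q}$.

The stochastic gradients have second moment at most $36K^2p$. For a convex problem on a ball of radius $R$, with gradient second moment at most $G^2$, the average of $k$ projected stochastic gradient iterates with step size $R/(G\sqrt k)$ has expected error $O(RG/\sqrt k)$ (Nemirovski et al. 2009). Thus $\widehat T=T_{f_0,\Delta_{f_0}}$ satisfies $EJ(\widehat T)\le C\eta^{\bar q}+C(p/n)^{1/2}$.

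The predictor $\widehat\mu=f_0\{(B_0+\Delta_{f_0})^{\mathrm T}x\}$ is bounded by one, so

$$|\widehat\mu-\mu|\le2\min(|\widehat T-\mu|,1)+|\widehat\mu-\widehat T|.$$

By (A.2) and (A.3), $E|\widehat\mu-\mu|^2\le C\eta^{\bar q}+C(p/n)^{1/2}$.

*Step 3.* Selection among $|\mathcal N_\eta|$ bounded predictors adds at most $C\{\log(2|\mathcal N_\eta|)/n\}^{1/2}$, by Hoeffding's inequality. The event excluded in Step 1 adds at most $3p/(n\eta^2)$, since $L\le1$. All these terms are $O(\eta^{\bar q})$ when $n\ge C_\eta p$. Each gradient step costs $O(p)$ operations, as does the singular value decomposition of the $p\times r$ matrix $\widehat M$. ∎

### A.3. Proof of Lemma 1

We use three published results.

(i) *Short probabilistically checkable proofs* (Dinur 2007, with the degree reduction of Papadimitriou and Yannakakis 1991). A formula with $n_0$ clauses can be converted in polynomial time into one with $N$ clauses of at most three literals, where $n_0\le N\le n_0(\log n_0)^{O(1)}$. Each variable occurs a bounded number of times. Satisfiability is preserved, and in the unsatisfiable case every assignment violates at least $cN$ clauses.

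(ii) *Symmetric forms* (Banach 1938). A symmetric multilinear form on a finite-dimensional real or complex Hilbert space attains its norm at equal arguments.

(iii) *The product test* (Harrow and Montanaro 2013). Let $\mathcal H=\mathcal H_1\otimes\cdots\otimes\mathcal H_R$ be a complex tensor product. Let $\Pi$ project $\mathcal H\otimes\mathcal H$ onto the vectors that are invariant under exchanging the two copies of each $\mathcal H_i$. There is a universal $\kappa<1$ with the following property. If a unit vector $u$ has $|\langle u,\Phi\rangle|^2\le1/2$ for every unit product vector $\Phi$, then $|\Pi(u\otimes u)|^2\le\kappa$.

*Encoding.* Apply (i) and divide the variables into $\lceil3N/l\rceil$ groups of size $l=\lfloor N^{1/5}\rfloor$, adding unused variables if necessary. Give each group three copies of $\mathbb R^{l+1}$, with basis $e_0,\dots,e_l$. Take the tensor product of all $R=3\lceil3N/l\rceil$ copies.

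Let $A$ be the subspace of tensors that are symmetric in the three copies of each group and have zero contraction with each of the following *constraint tensors*:

- for each variable $j$ of a group, $e_j\otimes e_j-e_0\otimes e_0$, acting on two copies of that group;
- for each clause, $\bigotimes_i(e_0+\bar s_ie_{j_i})$. Here $j_i$ is the variable in its $i$th literal, $\bar s_i\in\{-1,1\}$ is the value that falsifies this literal, and the $i$th factor acts on the $i$th copy of that variable's group.

Each constraint tensor has squared norm at most 8. If an assignment with values $s_b\in\{-1,1\}^l$ on the groups $b$ is satisfying, then $A$ contains the product vector $\bigotimes_b(1,s_b)^{\otimes3}$.

*Unsatisfiable formulas.* Let $u$ be a unit vector in the complexification of $A$. Applying (ii) to one group at a time, we see that its largest overlap with a unit product vector is attained at some $\Phi=\bigotimes_b\varphi_b^{\otimes3}$, with $|\varphi_b|=1$. Choose signs $s_{b,j}$ such that

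$$|\varphi_{b,0}+s_{b,j}\varphi_{b,j}|\ge|\varphi_{b,0}|.$$

This assignment violates at least $cN$ clauses. Each group meets $O(l)$ clauses, so at least $cN/l$ of the violated clauses involve pairwise disjoint sets of groups.

Consider one of these clauses. If $|\varphi_{b,0}|^2\ge(2l+2)^{-1}$ for all its groups, the contraction of its constraint tensor with the corresponding factors of $\Phi$ has squared modulus at least $(2l+2)^{-3}$. Otherwise, one of its groups has $|\varphi_{b,0}|^2<(2l+2)^{-1}$ and $|\varphi_{b,j}|^2\ge(l+1)^{-1}$ for some $j$. Then $|\varphi_{b,j}^2-\varphi_{b,0}^2|^2\ge(2l+2)^{-2}$.

We thus obtain $cN/l$ constraints on disjoint factors, each with squared contraction at least $(2l+2)^{-3}$. The orthogonal projections onto their kernels fix $u$. Hence, for large $N$,

$$|\langle u,\Phi\rangle|^2\le\{1-(2l+2)^{-3}/8\}^{cN/l}\le\exp(-c'N/l^4)\le1/2 .$$

By (iii), $|\Pi(u\otimes u)|^2\le\kappa$.

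*Amplification.* Let $G_1,\dots,G_R$ be independent standard complex normal vectors, and define $Su=2^{-R/4}\langle u,G_1\otimes\cdots\otimes G_R\rangle$. The formula for normal fourth moments gives $E|Su|^4=|\Pi(u\otimes u)|^2$. So in the unsatisfiable case, $S$ maps the complexification of $A$ into $L^4$ with norm at most $\kappa^{1/4}$.

This bound tensorizes. Let $S'$ be an independent map into $L^4$, and write $u=\sum_ia_i\otimes u_i$ with the $a_i$ orthonormal in $A$. Conditioning on $S'$ and using Minkowski's inequality,

$$\|(S\otimes S')u\|_{L^4}^2\le\kappa^{1/2}\Big\|\sum_i|S'u_i|^2\Big\|_{L^2}\le\kappa^{1/2}\sum_i\|S'u_i\|_{L^4}^2 .$$

By induction, $|\Pi^{\otimes k}(u\otimes u)|^2\le\kappa^k$ for every unit vector $u\in A^{\otimes k}$.

Choose $k$ with $\kappa^k\le\epsilon^2$. Put $m=(l+1)^{Rk}$ and

$$W=\{V\in A^{\otimes k}\otimes A^{\otimes k}:\ \Pi^{\otimes k}V=V\}.$$

This is a space of real symmetric $m\times m$ matrices. It is computable by rational linear algebra, and $\log m=O(N^{4/5}\log N)$. If the formula is satisfiable, $A^{\otimes k}$ contains a unit product vector $v$, and $vv^{\mathrm T}\in W$. Otherwise, let $V\in W$ be nonzero, and let $u\in A^{\otimes k}$ be a unit eigenvector for its eigenvalue of largest modulus. Then

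$$\|V\|=|\langle V,\Pi^{\otimes k}(u\otimes u)\rangle|\le\epsilon\|V\|_F.\qquad∎$$

### A.4. Proof of Lemma 3

We first work under $P_W$. All constants are independent of $\omega$, $D$ and $W$.

*Condition (C1).* The vector $z$ is centered and uniformly sub-exponential in each component. On the anchor, its coordinates are polynomials in $w$ of degrees 2, 3 and 7. Hence the eigenvalues of $\Sigma$ are bounded above and below.

The four blocks of (3) are uncorrelated, because $(\gamma,\Gamma)$ is centered with identity covariance, is independent of $(z,a)$, and $E(a_1a_2)=0$. So $x$ is standardized.

The small arcs and the plateau give $\nu_j\ge c\omega$ for all $j$. Thus $|a_j|/\nu_j\le C$, except on the two large arcs, where it is at most $C/\omega$. For $q<4$ we get $E|a_j/\nu_j|^q\le C+C\pi\omega^{-q}\le C$. For $q\ge4$ the large arcs are absent, and $x$ is sub-exponential. This proves (C1).

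*Condition (C2).* The matrix $\Omega=\operatorname{cov}(U)=\beta_0^{\mathrm T}\beta_0$ does not depend on $W$ or $v$. Its eigenvalues are bounded above, and the anchor bounds them below. Set $\beta=\beta_0\Omega^{-1/2}$ and $\ell(u)=g\{\psi(\Omega^{1/2}u)\}$.

The first two derivatives of $u_3/(1+u_1^2+u_2^2)$ are bounded where this ratio lies in $[-1,1]$. Elsewhere the derivatives of $\phi$ vanish. Hence $\ell\in\mathcal F$ for a suitable $K_0$.

*Condition (C3).* Outside the anchor, $(U_1,U_2)$ has conditional mean zero given $Y$. In every component, $(U_3,Y)$ has the same law as $(-U_3,-Y)$, and $U_3Y\ge0$. By the orthogonality of $b_2$ and $b_3$,

$$E\{U\,(Y,Y^2,Y^3)\}=\begin{pmatrix}0&\alpha_2&0\\0&0&\alpha_3\\ \alpha_1&0&\alpha_4\end{pmatrix}.$$

All entries are bounded, and the anchor gives $\alpha_1,\alpha_2,\alpha_3\ge c$. This proves (C3).

*Condition (C4).* Write $\xi=\xi(a,t)=U-z$. The vector $\beta\beta^{\mathrm T}x$ is the best linear approximation to $E(x\mid U)$ in terms of $U$. Compare it with the linear function $(\Sigma^{-1/2}U,0,0,0)$, and use (2) and $\nu_j\ge c\omega$. This gives

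$$E|E(x\mid U)-\beta\beta^{\mathrm T}x|^2\le C\omega^{-2}E|E(\xi\mid U)|^2 .$$

It remains to show that $E|E(\xi\mid U)|^2\le C\omega^4$. By Jensen's inequality, we may also condition on the component label, after merging each large arc with its copy. On the anchor $\xi=0$. Three cases remain.

*A large arc and its copy.* The law of $U$ is the same in both. So the conditional probability of the arc does not depend on $U$, and it is at most $6\pi\le3\omega^2$. Since $\xi=0$ on the copy, the contribution is at most $C\omega^4$.

*A small arc, with $\sigma\le2\omega$.* Here $|\xi_3|\le\sigma^2|t^2-1|$ and $\xi_1+\mathrm i\xi_2=\mathrm i\sigma te^{\mathrm i\theta}$. The argument of $U_1+\mathrm iU_2$ is

$$\theta'=\theta+\arctan(\sigma t/\sqrt\varrho).$$

As an angle, $\theta'$ is uniform and independent of $(w,\varrho,t)$. Since $U$ is a function of $(\theta',w,\varrho,t^2)$, we have $E(te^{\mathrm i\theta'}\mid U)=0$. Also $|e^{\mathrm i\theta}-e^{\mathrm i\theta'}|\le\sigma|t|$. Therefore

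$$|E(\xi_1+\mathrm i\xi_2\mid U)|\le\sigma^2E(t^2\mid U),$$

and the contribution is at most $C\omega^4$.

*The plateau.* Here $U$ is equivalent to $(\zeta,\varrho+\omega\chi)$, where $\chi=t^2$, and $\xi=(0,0,\zeta\omega(\chi-1))$. Let $\chi'$ be an independent copy of $\chi$. Put $h_1=h(y-\omega\chi)$, $h_2=h(y-\omega\chi')$ and $\bar h(y)=E(h_1)$. Then

$$\bar h(y)\,E(\chi-1\mid\varrho+\omega\chi=y)=\tfrac12E\{(\chi-\chi')(h_1-h_2)\}.$$

By the Cauchy–Schwarz inequality, the square of the right side is at most

$$\bar h(y)\,E\{(\chi-\chi')^2(\sqrt{h_1}-\sqrt{h_2})^2\}.$$

Divide by $\bar h(y)$ and integrate in $y$. Since $\sqrt h$ is Lipschitz with compact support,

$$E\big[\{E(\chi-1\mid\varrho+\omega\chi)\}^2\big]\le C\omega^2E(\chi-\chi')^4\le C\omega^2 .$$

This contribution is also at most $C\omega^4$, which proves (C4).

*Passing to $P_W^*$.* The normal component satisfies (C1), (C2) and exact linearity with the same $\beta$ and $\ell$. So (C1) and (C2) hold for the mixture, and (C4) holds by Jensen's inequality. The matrix in (C3) changes by $O(2^{-p})$.

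Finally, let $\mathcal S$ be any dimension reduction subspace. Because of the normal component, $\psi(\beta_0^{\mathrm T}x)$ agrees Lebesgue almost everywhere with a function of the projection of $x$ onto $\mathcal S$. By continuity, it is invariant under translations in $\mathcal S^\perp$. The level set $\{\psi=1/4\}$ is an elliptic paraboloid and contains no line. Hence $\beta_0^{\mathrm T}\mathcal S^\perp=\{0\}$, so $\mathcal S$ contains the span of $\beta_0$. ∎

### A.5. Proof of Lemma 4

Let $X_1$ be the orthonormal coordinates of $\gamma$ in the span of the coefficient vectors that $B$ assigns to the two middle blocks of (3). Let $X_2$ be the coordinates of $\Gamma$ in the given basis of $F_B$. The vector $(X_1,X_2)$ has dimension at most $3D$. By Lemma 2, we can choose $\epsilon_D$ so that its law is within $e^{-12}/8$ of the standard normal law in total variation.

On Arc$(\sigma)$, the vector $B^{\mathrm T}x$ is a function of

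$$O=(z,\ \sigma X_1,\ w\sigma^2X_2).$$

This function does not depend on $\sigma$, because $z$ determines $\theta$. We compare Arc$(\sigma)$ with Arc$(\lambda\sigma)$, taking $\sigma=1$ if $q<4$ and $\sigma=\omega$ otherwise.

The law of $(z_1,z_2)$ is the same on the two arcs. Given this pair, the density of $z_3$ is at least $1/7$ on $[1/2,1]$ for both. For such $z$, the responses on the two arcs are

$$y=\frac{z_3}{1+\varrho+\sigma^2},\qquad y'=\frac{z_3}{1+\varrho+\lambda^2\sigma^2},\qquad\text{and}\qquad y-y'\ge\frac{\sigma^2}{28\sqrt D}.$$

Given $z$, passing from the first arc to the second multiplies the coefficient of $X_1$ by $\lambda$, and that of $X_2$ by $\lambda^2y'/y\in[1,\lambda^2]$. For $s\in[1,\lambda^2]$, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}\{N(0,1)\,\|\,N(0,s^2)\}=\log s+(s^{-2}-1)/2\le(\log s)^2\le4/D .$$

If $(X_1,X_2)$ were exactly normal, the two conditional laws of $O$ would thus have divergence at most 12. The Bretagnolle–Huber inequality, $\int\min(dP,dP')\ge e^{-\mathrm{KL}(P\|P')}/2$, would give them overlap at least $e^{-12}/2$. Their actual overlap is therefore at least $e^{-12}/4$.

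For every real number $f$, $(y-f)^2+(y'-f)^2\ge(y-y')^2/2$. Let $\alpha$ be the common mixture weight of the two arcs. Integrating over the overlap shows that every measurable $f$ satisfies

$$E\{Y-f(B^{\mathrm T}x)\}^2\ \ge\ \alpha\cdot\frac1{14}\cdot\frac{e^{-12}}4\cdot\frac{\sigma^4}{2\cdot28^2D}.$$

If $q<4$, then $\alpha\ge\omega^q/8$ and $\sigma=1$. Otherwise $\alpha\ge1/12$ and $\sigma=\omega$. In both cases the right side is at least $c\,\omega^{\bar q}/D$.

The first coordinate of $Z$ is $Y/\sqrt3$, so

$$E|Z-E(Z\mid B^{\mathrm T}x)|^2\ge c\,\omega^{\bar q}/(3D).$$

When $W$ contains a matrix $vv^{\mathrm T}$, we have $E(Z\mid x)=Z$, and the left side is $L(B)$. For other $W$, the loss in Lemma 4 must be read as this prediction error, since the response need not then be a function of $x$. The proof of Theorem 3 applies the lemma only when $vv^{\mathrm T}\in W$. ∎
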